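# Stationary Compressor Locations under Arbitrarily Fast Load Changes: Pressure Bounds for Semilinear Gas Networks with High Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressor stations are usually located by means of a stationary gas model, although the loads change in time. We ask whether such a design respects the pressure bounds in transient operation. We consider the semilinear isothermal Euler equations, which keep the inertia term and omit the convective term, on an arbitrary network. Compressor ratios and inlet pressures are constant, and the initial state is stationary. The parameter $\varepsilon$ is the reference Mach number, which is small when friction is high.

Suppose that a lower and an upper load vector have stationary states with positive pressure. For sufficiently small $\varepsilon$ we prove that every measurable load between them generates a unique global solution. Its pressure stays between the two stationary pressures for all times, up to the margin $\varepsilon|\log\varepsilon|^{25}$. The threshold for $\varepsilon$ does not depend on the speed of the load changes. An example shows that the margin cannot be $o(\varepsilon)$. We also prove an approximate comparison principle for two transient flows.

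Consequently, the robust transient location problem with this tolerance converges, as $\varepsilon\to0$, to a stationary problem with two load vectors, provided the latter is feasible. Here each station lies either at a pipe end or at least a fixed distance from the pipe ends.

**Keywords:** Gas Networks; Compressor Location; Semilinear Euler Equations; Comparison Principle; Uncertain Boundary Data

**Subject Classification:** 35L50, 35R02, 35B51, 90B80.

## 1 Introduction and Motivation

A compressor station stays in place for decades, while the demand of a power plant can change within minutes. Planning nevertheless relies on stationary models. A planner therefore needs to know what a stationary computation guarantees about the transient flow.

Gugat, Schuster and Sokolowski [7] introduced the problem of locating compressors at minimal control cost under pressure bounds and uncertain loads. They proved existence and uniqueness results for stationary flow. In a simulation on one pipe they observed that the stationary optimum remains admissible for most randomly perturbed transient loads. They left open the case of large perturbations, where the hyperbolic dynamics must be taken into account.

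The closest results are the monotonicity theorems of Vuffray, Misra and Chertkov [12] for stationary flow and of Misra, Vuffray and Zlotnik [11] for a parabolic model. They reduce a box of uncertain loads to its two extreme corners. The transient theorem in [11] assumes well-posedness and requires that inertia is dropped, and its authors report that it does not apply to fast transients.

For hyperbolic network models with the physical friction term, the existence results known to us need a short time interval or data close to a stationary state (see e.g. [2, 3, 6, 8]). Global solutions are known when the friction depends on the flow alone [5]. The high friction limit is quantified in [4] for sufficiently regular solutions that are assumed to be subsonic and bounded away from vacuum. For the model used here, transient pressure constraints have recently been treated by simulation and learned surrogates [1].

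We prove that the two extreme stationary states also control the semilinear hyperbolic flow, if the friction is high enough and the controls are constant. The loads may be large and may jump arbitrarily often. The graph may have cycles containing compressors, and the flow may stagnate or reverse. Global existence, positive pressure and a small Mach number are part of the conclusion. The result is asymptotic, and we do not compute the threshold for $\varepsilon$.

The main obstacle is that nodes reflect waves with negative coefficients, so there is no exact maximum principle. We use the general relative entropy of Michel, Mischler and Perthame [10] for the Riemann invariants. These form a two-velocity system of the kind studied by Lions and Toscani [9]. The errors at the nodes are controlled by a new velocity bound for measurable loads. Its proof adapts two classical devices, Marchaud's comparison of first and second differences and Campanato's iteration over scales.

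Section 2 contains the model and the main theorem. Section 3 gives the proof and an example showing that the margin is sharp up to the logarithm. Section 4 treats the location problem for robust and for random loads.

## 2 Transient Gas Flow on a Network with Compressor Stations

### 2.1 The Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite, connected, directed graph without loops. Its nodes are partitioned into nonempty sets $\mathcal V_{\rm in}$ and $\mathcal V_{\rm out}$. Edge $e$ is a pipe $[0,L_e]$ with cross section $A_e$. With $p=c_s^2\rho$, the semilinear isothermal Euler equations are
$$\rho_t+q_x=0,\qquad q_t+p_x=-\frac{\lambda^F}{2D}\frac{q|q|}{\rho}.$$
Choose a reference length $L_0$ and a reference pressure $p_{\rm ref}$. For reference values of $D$ and $\lambda^F$ put $\varepsilon=(2D/(\lambda^FL_0))^{1/2}$. Measuring $x,t,p,q$ in the units $L_0$, $L_0/(\varepsilon c_s)$, $p_{\rm ref}$, $\varepsilon p_{\rm ref}/c_s$ gives
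$$p_t+q_x=0,\qquad \varepsilon^2q_t+p_x=-\gamma_e\frac{q|q|}{p},\tag{1}$$
with constants $\gamma_e>0$. We write $v=q/p$, so the Mach number is $\varepsilon|v|$.

Every node $n$ has a pressure $p_n(t)$. Let $\mathcal E_-(n)$ and $\mathcal E_+(n)$ be its ingoing and outgoing edges. The coupling conditions are
$$\begin{aligned}
p_e(t,n)&=\kappa_{e,n}\,p_n(t)&&\text{for all edges $e$ at $n$},\\
p_n(t)&=p_{n,0}&&\text{for }n\in\mathcal V_{\rm in},\\
\sum_{e\in\mathcal E_-(n)}A_eq_e(t,n)-\sum_{e\in\mathcal E_+(n)}A_eq_e(t,n)&=b_n(t)&&\text{for }n\in\mathcal V_{\rm out}.
\end{aligned}\tag{2}$$
The constants $\kappa_{e,n}>0$ describe the compressors. As in [7], a compressor multiplies $p^2$ by $u\ge1$, whatever the flow direction. A station inside a pipe is an additional node with load zero and with $\kappa=\sqrt u$ on the discharge side. A station at the beginning or the end of a pipe corresponds to $\kappa=\sqrt u$ or $\kappa=1/\sqrt u$, respectively.

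The Riemann invariants $R_\pm=p\pm\varepsilon q$ satisfy
$$(\varepsilon\partial_t\pm\partial_x)R_\pm=\mp\gamma_e\,p\,v|v|.\tag{3}$$
Reversing an edge exchanges $R_+$ and $R_-$. When we discuss a single node, we orient all its edges away from it. Then (2) becomes
$$R_{+,e}=2\kappa_{e,n}p_n-R_{-,e},\qquad\text{where }\ p_n=p_{n,0}\ \text{ or }\ p_n=\frac{\sum_eA_eR_{-,e}-\varepsilon b_n}{\sum_eA_e\kappa_{e,n}}.\tag{4}$$

A *scenario* is a bounded Borel function $b:\mathbb R\to\mathbb R^{\mathcal V_{\rm out}}$ that is constant for $t\le0$. A *solution* is a pair of Borel functions $p>0$ and $q$ with the following properties:

- It is stationary for $t\le0$, and $p$, $1/p$, $q$ are bounded on bounded time intervals.
- On every characteristic $t\mp\varepsilon x=\text{const}$, the function $R_\pm$ is Lipschitz and satisfies (3) almost everywhere.
- The conditions (2) hold for every $t$.

By Fubini's theorem, identities derived along characteristics may be integrated over every space-time rectangle.

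### 2.2 Stationary States

In a stationary state, $q_e$ is constant and $p^2$ is affine on each edge. With $P_n=p_n^2$, an edge $e$ from $i$ to $j$ satisfies
$$\kappa_{e,i}^2P_i-\kappa_{e,j}^2P_j=2\gamma_eL_e\,q_e|q_e|.\tag{5}$$
This does not involve $\varepsilon$. We denote the stationary pressure for a load vector $b$ by $p[b]$. Inequalities between loads are meant componentwise, and inequalities between pressures are meant on the whole network. Our assumption, for some $K\ge1$, is the following.

**(A)** The numbers $L_e,A_e,\gamma_e,\kappa_{e,n},p_{n,0}$ lie in $[1/K,K]$. The load vectors $\underline b\le\bar b$ have entries in $[-K,K]$. There is a stationary state for $\bar b$, and $p[\bar b]\ge1/K$.

From now on, positive constants $c,C$ depend only on $\mathcal G$ and $K$. The monotonicity in the next lemma is known [11]. We include a proof because we need uniform constants.

**Lemma 1.** *Assume (A). There are constants $c_0,K_1>0$ such that every $b$ with $\underline b-c_0\mathbb 1\le b\le\bar b+c_0\mathbb 1$ has a unique stationary state, and $2/K_1\le p[b]\le K_1/2$. On this set the map $b\mapsto p[b]$ is nonincreasing and Lipschitz with constant $C$.*

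*Proof.* For any $P\in\mathbb R^{\mathcal V_{\rm out}}$, equations (5) and (2) define flows and a load vector $\mathcal L(P)$. Let $\mathsf N$ be the incidence matrix with rows $\mathcal V_{\rm out}$, with entry $1$ at the start of an edge and $-1$ at its end. Put $\hat{\mathsf N}_{ne}=\kappa_{e,n}^2\mathsf N_{ne}$. For two vectors $P,P'$, equation (5) gives
$$A_e(q_e-q_e')=c_e\big(\hat{\mathsf N}^\top(P-P')\big)_e\quad\text{with}\quad c_e\ge c_*:=c(1+|P|+|P'|)^{-1/2}.$$
Thus $\mathcal L(P)-\mathcal L(P')=-G(P-P')$, where $G=\mathsf N\,{\rm diag}(c_e)\,\hat{\mathsf N}^\top$.

Identify all inflow nodes and apply the Cauchy–Binet formula. Then $\det G$ is a sum over spanning trees $S$ of $\prod_{e\in S}c_e$ times a product of numbers $\kappa_{e,n}^2$. A cofactor is a similar sum, with bounded coefficients, over forests with one edge less. Every such forest extends to a spanning tree. Hence $G$ is invertible and $\|G^{-1}\|\le C/c_*$, so
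$$|P-P'|\le C(1+|P|+|P'|)^{1/2}\,|\mathcal L(P)-\mathcal L(P')|.$$
Therefore $\mathcal L$ is injective and $|P|\le C(1+|\mathcal L(P)|^2)$. Its image is closed, and it is open by invariance of domain. So $\mathcal L$ is bijective, and its inverse is Lipschitz on bounded sets.

The invertible matrix $G$ has nonpositive off-diagonal entries and nonnegative column sums. Thus $G^{-1}\ge0$, and $\mathcal L^{-1}$ is nonincreasing. Since $p^2$ is affine on edges and $p[\bar b]\ge1/K$, the assertions follow. ∎

### 2.3 Pressure Bounds for Transient Scenarios

We define the margin
$$\mu_\varepsilon:=\varepsilon\,|\log\varepsilon|^{25}.$$

**Theorem 2.** *There is $\varepsilon_0=\varepsilon_0(\mathcal G,K)>0$ such that, under (A), the following holds for all $0<\varepsilon\le\varepsilon_0$.*

*(i) For every scenario with $\underline b\le b(t)\le\bar b$, the system (1), (2) has a unique solution for all times. It satisfies $|v|\le|\log\varepsilon|^{20}$.*

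*(ii) For all times this solution satisfies*
$$p[\bar b]-\mu_\varepsilon\ \le\ p(t,\cdot)\ \le\ p[\underline b]+\mu_\varepsilon.$$

*(iii) If two such scenarios satisfy $b_n(t)\ge\tilde b_n(t)+\mu_\varepsilon|\tilde b_n(t)|$ for all $n$ and $t$, then $p\le\tilde p+\mu_\varepsilon$ for all times.*

**Remark 3.** In (4), the coefficient of $R_{-,e}$ in $R_{+,e}$ is negative at an inflow node, on the suction side of an interior compressor, and for some edge at every junction of three or more pipes. The system is therefore not order preserving. Theorem 10 shows that (ii) and (iii) can fail with a margin $c\varepsilon$.

## 3 Upper and Lower Pressure Bounds for all Times

The proof of Theorem 2 is a continuation argument. We assume bounds for the pressure and the velocity up to a time $T$. Section 3.2 improves the velocity bound and Section 3.3 improves the pressure bounds. Section 3.4 then extends the solution. We put
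$$\Lambda=|\log\varepsilon|,\qquad V=\Lambda^{20},\qquad\lambda_*=\varepsilon/V,\qquad\tau_*=\varepsilon^2/V.$$
A solution on $(-\infty,T]$, $T\ge0$, is called *regular* if
$$1/K_1\le p\le K_1\ \text{ on all pipes},\qquad|v|\le V,\qquad|b_n|\le K+1.$$
Throughout, $\varepsilon$ is small and all times are at most $T$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in everything except $\mathcal G$ and $K$. We write $f\asymp g$ if $f=\alpha g$ with $c\le\alpha\le C$, and we write $\int_{\mathcal G}=\sum_eA_e\int_0^{L_e}dx$.

### 3.1 Oscillation and Relative Entropy

**Lemma 4.** *Let a regular solution satisfy $|v|\le\bar v\le V$. For $x,x'$ on one edge and $\tau\ge0$ we have*
$$|p(t,x)-p(t,x')|\le C(\varepsilon\bar v+\bar v^2|x-x'|),\qquad|p(t,x)-p(t-\tau,x)|\le C(\varepsilon V+V^{3/2}\tau^{1/2}).$$

*Proof.* Let $x<x'$. Follow $R_-$ backward from $(t,x)$ and $R_+$ backward from $(t,x')$. The characteristics meet over the midpoint. Now (3) and $|R_\pm-p|\le C\varepsilon\bar v$ give the first estimate.

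For the second we may assume $0<\tau\le1$. Take an interval $I\ni x$ of length $(\tau/V)^{1/2}$. By conservation of mass, the mean of $p$ over $I$ changes by at most $CV\tau/|I|$ in time $\tau$. Combine this with the first estimate. ∎

For two regular solutions $(p,q)$ and $(\tilde p,\tilde q)$ we define
$$\theta=\frac p{\tilde p},\qquad\theta_\pm=\frac{R_\pm}{\tilde R_\pm},\qquad\psi_\pm=\log\theta_\pm,\qquad r=v-\tilde v,\qquad a=|v|+|\tilde v|.$$
Note that $|r|\le a\le2V$. The factors $\kappa_{e,n}$ cancel in $\theta$. So $\theta$ has a single value at every node, and this value is $1$ at inflow nodes. Direct computation gives
$$\tilde R_\pm(\theta_\pm-\theta)=\pm\varepsilon pr,\qquad\psi_+-\psi_-\asymp\varepsilon r,\qquad v|v|-\tilde v|\tilde v|\asymp ar.\tag{6}$$
In particular $\theta$ lies between $\theta_-$ and $\theta_+$.

Let $f_\pm(v)=\gamma_ev|v|/(1\pm\varepsilon v)$ and $g_\pm=f_\pm(v)-f_\pm(\tilde v)$. We have $f_\pm'(v)\asymp|v|$ and $f_--f_+=2\varepsilon\gamma_e|v|^3/(1-\varepsilon^2v^2)$. Hence (3) yields
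$$(\varepsilon\partial_t\pm\partial_x)\psi_\pm=\mp g_\pm,\qquad g_\pm\asymp ar,\qquad|g_+-g_-|\le C\varepsilon Va|r|.\tag{7}$$

For a convex function $\Phi\in C^3(0,\infty)$ put
$$\eta=\frac{\tilde R_+\Phi(\theta_+)+\tilde R_-\Phi(\theta_-)}2,\qquad F=\frac{\tilde R_+\Phi(\theta_+)-\tilde R_-\Phi(\theta_-)}{2\varepsilon}.$$
Let $J_n=\sum_eA_eF_e(t,n)$, with the edges oriented away from $n$.

**Lemma 5.** *For every Lipschitz function $\chi$ on the network,*
$$\frac d{dt}\int_{\mathcal G}\chi\eta+\int_{\mathcal G}\chi\,\mathsf d=\int_{\mathcal G}\chi_xF+\sum_n\chi(n)J_n,\qquad\text{where }\ \mathsf d\ge c\,ar^2\min\Phi''.\tag{8}$$
*Moreover,*
$$F=\tilde q\,\Phi(\theta)+pr\,\Phi'(\theta)+\mathcal R,\qquad|\mathcal R|\le C\varepsilon^2\big(Vr^2\Phi''(\theta)+|r|^3\max|\Phi'''|\big).\tag{9}$$
*The minimum and maximum are taken between $\theta_-$ and $\theta_+$. For $n\in\mathcal V_{\rm out}$,*
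$$J_n=-\tilde b_n\Phi(\theta)-(b_n-\theta\tilde b_n)\Phi'(\theta)+\sum_eA_e\mathcal R_e.\tag{10}$$

*Proof.* Let $S=\gamma_epv|v|$ and define $\tilde S$ likewise. By (3),
$$(\varepsilon\partial_t\pm\partial_x)\big(\tilde R_\pm\Phi(\theta_\pm)\big)=\mp\big[\Phi'(\theta_\pm)S+(\Phi(\theta_\pm)-\theta_\pm\Phi'(\theta_\pm))\tilde S\big].$$
Adding the two equations gives $\eta_t+F_x=-\mathsf d$ with
$$\mathsf d=\frac1{2\varepsilon}\int_{\theta_-}^{\theta_+}\Phi''(s)\,(S-s\tilde S)\,ds.$$
In this integral $s/\theta=1+O(\varepsilon|r|)$. Hence
$$S-s\tilde S=\gamma_ep\big(v|v|-\tilde v|\tilde v|+O(\varepsilon Va|r|)\big)\asymp ar.$$
Since $\theta_+-\theta_-\asymp\varepsilon r$, we obtain (8).

For (9), expand $\Phi(\theta_\pm)$ at $\theta$ and use (6). The second order term is $\frac\varepsilon4\Phi''(\theta)p^2r^2(\tilde R_+^{-1}-\tilde R_-^{-1})$, and the last factor is $O(\varepsilon V)$. Finally, (10) follows from $pr=q-\theta\tilde q$ and (2). ∎

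### 3.2 A Velocity Bound for Measurable Loads

In this subsection $(p,q)$ is regular, and we compare it with its own delay $(\tilde p,\tilde q)(t)=(p,q)(t-\tau)$. Put
$$B(\tau)=V^{7/3}\tau^{3/2}.$$
On an interval of length $(\tau/V)^{1/2}$, Lemma 4 bounds $\int\psi_\pm^2$ by $CV^{5/2}\tau^{3/2}$ for $\tau\ge\tau_*$. The next lemma gains a power of $V$. It is the key step of the proof.

**Lemma 6.** *Let $\tau\ge\tau_*$, and let $I$ be an interval in an edge with $|I|\le(V\tau)^{1/2}$. Then*
$$\int_I(\psi_+^2+\psi_-^2)(t,x)\,dx+\int_{t-V^{5/6}\tau}^t\int_I|r|^3\,dx\,ds\le CB(\tau).$$

We split the proof into three parts. The first gives an energy inequality. The second shows that an increment with too much energy varies slowly in time. The third shows that the increment over a longer delay would then also have too much energy.

*Proof of Lemma 6, Part I.* Fix a point $x_0$ of the network. Define
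$$\ell=(V\tau)^{1/2},\quad\chi=e^{-{\rm dist}(\cdot,x_0)/\ell}\quad\text{if }\tau<V^{-3},\qquad\qquad\ell=1,\quad\chi=1\quad\text{otherwise}.$$
Then $\int_{\mathcal G}\chi\le C\ell$, and $\chi$ is nondecreasing in $\tau$. Take $\Phi(s)=(s-1)^2$ and let $\psi=(\psi_++\psi_-)/2$. By (6),
$$\eta\asymp\psi_+^2+\psi_-^2\asymp\psi^2+\varepsilon^2r^2.$$
With $B=B(\tau)$ put
$$E=\int_{\mathcal G}\chi\eta,\qquad E^*_\tau=\sup_{t\le T}E(t),\qquad N=\max\{1,E_\tau^*/B\},\qquad\omega=\min\{1,V^{3/2}\tau^{1/2}\}.$$

Since $\omega\ge\varepsilon V$, Lemma 4 gives $|\theta-1|\le C\omega$. We have $\Phi(1)=\Phi'(1)=0$ and $\Phi'''=0$. So (9) and (10) give
$$|J_n|\le C\omega+C\varepsilon^2V^3\le C\omega$$
at every node. They also give $|F|\le C(V\eta+|r|\eta^{1/2})$.

The term with $\chi_x$ in (8) occurs only for $\tau<V^{-3}$. By the inequalities of Young and Hölder, it is at most
$$\tfrac12\int_{\mathcal G}\chi\,\mathsf d+C\big(V\ell^{-1}E+\ell^{-5/4}E^{3/4}\big).$$
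Since $E\le NB$, the last bracket is at most $N(V^{17/6}\tau+V^{9/8}\tau^{1/2})\le2N\omega$. Thus, for all $\tau\ge\tau_*$ and $s<t$,
$$E(t)+c\int_s^t\!\int_{\mathcal G}\chi\,ar^2\le E(s)+C_1N\omega\,(t-s).\tag{11}$$
We have $\omega V^{5/6}\tau\le B$, and we may choose $x_0\in I$. So it suffices to prove $E^*_\tau\le B(\tau)$.

*Proof of Lemma 6, Part II.* Suppose that $E_\tau^*>B$, so that $E^*_\tau=NB$. Since $E^*_\tau\le C$, we have $\tau\le CV^{-14/9}$. Put
$$\Theta=\frac B{2C_1\omega}\ge cV^{5/6}\tau,\qquad\|f\|^2=\sup_{t\le T}\frac1\Theta\int_{t-\Theta}^t\int_{\mathcal G}\chi f^2.$$
A delay does not increase this norm. Averaging (11) over $s\in(t-\Theta,t)$ gives
$$E^*_\tau\le C\big(\|\psi\|^2+\varepsilon^2\|r\|^2\big).\tag{12}$$
Taking $s=t-\Theta$ in (11) gives $\|a^{1/2}r\|^2\le CN\omega$. By $|r|^3\le ar^2$ and Hölder's inequality, $\|r\|^2\le CN\omega(\ell/\omega)^{1/3}$.

If $\tau<V^{-3}$, then $\ell/\omega=1/V$ and $\varepsilon^2\le V\tau$. Otherwise $\ell=\omega$ and $\varepsilon^2\le\tau$. In both cases
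$$\|ar\|^2\le CN\omega V,\qquad\|r\|^2\le CN\omega,\qquad\varepsilon^2\|r\|^2\le CN\omega V^{2/3}\tau\le CV^{-1/6}E^*_\tau.\tag{13}$$

Let $h=V^{-1/4}\tau^{1/2}$. Then $h\le\min\{\ell,1/K\}$ and $\varepsilon h\le\Theta$. Divide every edge into cells of length between $h$ and $2h$. On each cell, $\chi$ varies by a bounded factor. Let $\Pi\psi$ be the average of $\psi$ over the cell, weighted by the tent function of integral one that vanishes at the ends of the cell.

For $x<x'$ in one cell, use the two characteristics from the proof of Lemma 4. Call their union $\Gamma$ and their meeting point $X$. By (6) and (7),
$$|\psi(t,x)-\psi(t,x')|\le C\varepsilon\big(|r(t,x)|+|r(t,x')|+|r(X)|\big)+C\int_\Gamma a|r|\,|dx|.$$
Square this, integrate in $t$, and average over $x$ and $x'$. The delays along $\Gamma$ are at most $\Theta$, and the midpoint has density at most $2/h$. Summing over the cells, we obtain
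$$\|\psi-\Pi\psi\|\le C\big(\varepsilon\|r\|+h\|ar\|\big).$$
Adding the two equations in (7) gives
$$\psi_t+\Big(\frac{\psi_+-\psi_-}{2\varepsilon}\Big)_x=\frac{g_--g_+}{2\varepsilon}.$$
Testing with the tent functions, we find
$$\|\partial_t\Pi\psi\|\le C\big(h^{-1}\|r\|+V\|ar\|\big).$$
Let $m\ge2$ be an integer and $0\le s\le m\tau$. The last two estimates and (13) give
$$\|\psi-\psi(\cdot-s)\|^2\le Cm^2N\omega\big(V^{2/3}\tau+V^3\tau^2\big)\le Cm^2V^{-1/9}E_\tau^*.\tag{14}$$
Here we used $\omega\le1$ and $V^3\tau^2=V^{2/3}\tau^{1/2}B\le CV^{-1/9}B$.

*Proof of Lemma 6, Part III.* Suppose in addition that $E^*_{m\tau}\le B(m\tau)$. The sum $\sum_{j=0}^{m-1}\psi(t-j\tau)$ telescopes to the function $\psi$ that belongs to the delay $m\tau$. Since $\chi$ is nondecreasing in $\tau$, the squared norm of this sum is at most
$$CE^*_{m\tau}\le Cm^{3/2}B\le Cm^{3/2}E_\tau^*.$$
Dividing the sum by $m$ and using (14), we bound $\|\psi\|^2$. With (12) and (13) this yields
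$$E^*_\tau\le C_2\big(m^{-1/2}+m^2V^{-1/9}\big)E^*_\tau,$$
where $C_2$ does not depend on $m$. Fix $m$ with $C_2m^{-1/2}\le1/2$. For small $\varepsilon$ we have a contradiction.

Hence $E^*_{m\tau}\le B(m\tau)$ implies $E^*_\tau\le B(\tau)$ whenever $\tau\ge\tau_*$. For $\tau\ge1$ the bound is trivial, because $B(\tau)\ge V^{7/3}$. Induction completes the proof. ∎

Next we bound the time averages
$$Q_\tau(t,x)=\frac1\tau\int_{t-\tau}^tq(s,x)\,ds.$$

**Lemma 7.** *Every regular solution satisfies $\sup|Q_{\tau_*}|=o(V)$.*

*Proof.* Let $\tau_1=V^{-53/18}$ and $\tau_*\le\tau\le2\tau_1$. Take an interval $I\ni x$ of length $\lambda=(\tau/V)^{1/2}$. Let $\langle\cdot\rangle$ be the mean over $(t-\tau,t)\times I$, and write $B=B(\tau)$.

We have $q-\tilde q=pr+\tilde v(p-\tilde p)$. For every delay in $[\tau,3\tau]$, Lemma 6 therefore gives
$$\langle|q-\tilde q|\rangle\le C\Big(\frac B{\tau\lambda}\Big)^{1/3}+CV\Big(\frac B\lambda\Big)^{1/2}=CV^{17/18}+CV^{29/12}\tau^{1/2}\le CV^{17/18}.$$
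Integrating over the delay, we get $\langle|q-Q_\tau(t-2\tau,\cdot)|\rangle\le CV^{17/18}$.

By conservation of mass, $\partial_xQ_\tau(t',\cdot)=-(p(t',\cdot)-p(t'-\tau,\cdot))/\tau$. So for every $t'$, the oscillation of $Q_\tau(t',\cdot)$ on $I$ is at most $C(\lambda B)^{1/2}/\tau=CV^{11/12}$. Using this for $t'=t-2\tau$ and $t'=t$, we obtain
$$\langle|q-Q_\tau(t,x)|\rangle\le CV^{17/18}.\tag{15}$$
Applied to two nested rectangles, (15) gives $|Q_\tau-Q_{\tau/2}|\le CV^{17/18}$ for $2\tau_*\le\tau\le2\tau_1$.

Now choose $\tau=2^j\tau_*\in[\tau_1,2\tau_1]$, so that $j\le C\Lambda$. The second equation in (1) gives
$$\big|\langle q|q|/p\rangle\big|\le C\big(\lambda^{-1}+\varepsilon^2V/\tau\big)\le CV^{71/36}.$$
By (15) it follows that $Q_\tau(t,x)^2\le C(V^{71/36}+V^{35/18})=o(V^2)$. Hence
$$|Q_{\tau_*}|\le o(V)+C\Lambda V^{17/18}=o(V),$$
because $V^{1/18}=\Lambda^{10/9}$. ∎

Small averages do not exclude narrow waves. These are removed by the friction.

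**Lemma 8.** *Every regular solution satisfies $\sup|v|=o(V)$.*

*Proof.* Take a delay $\tau\in[\tau_*,2\tau_*]$. Put $t=\tau_*s$, $x=\lambda_*\xi$ and $y_\pm=\psi_\pm/(\varepsilon V)$. By Lemma 4, (6) and (7),
$$|y_\pm|\le C,\qquad(\partial_s\pm\partial_\xi)y_\pm=\alpha_\pm(y_\mp-y_\pm),\qquad c|y_+-y_-|\le\alpha_\pm\le C.\tag{16}$$
Fix $m\ge1$, independent of $\varepsilon$. In this proof $o(1)$ may depend on $m$. On intervals and squares of side $2m$, Lemma 6 becomes
$$\int(y_+^2+y_-^2)\,d\xi+\iint|y_+-y_-|^3\,d\xi\,ds\le CV^{-1/6}.\tag{17}$$

Let $\xi_0$ have distance at least $2m$ from the right end of its edge. Consider the characteristic $\Gamma=\{(s_0-\sigma,\xi_0+\sigma):0\le\sigma\le m\}$. From each of its points, follow $y_+$ forward to $(s_0,\xi_0+2\sigma)$. These segments fill a triangle $\Delta$, so (16) and (17) give
$$\int_\Gamma|y_+|\,ds\le\int_{\xi_0}^{\xi_0+2m}|y_+(s_0,\xi)|\,d\xi+C\iint_\Delta|y_+-y_-|=o(1).$$
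Along $\Gamma$, (16) implies
$$\frac d{ds}|y_-|\le-c\,y_-^2+C|y_+|.$$
Hence $|y_-|\ge|y_-(s_0,\xi_0)|-o(1)$ on $\Gamma$, and $\int_\Gamma y_-^2\,ds\le C$. It follows that
$$|y_-(s_0,\xi_0)|\le Cm^{-1/2}+o(1).\tag{18}$$
By symmetry, the same bound holds for $y_+$ at distance at least $2m$ from the left end.

In particular, (18) holds for all values arriving at a node. The relations (4) are linear, $R_\pm-\tilde R_\pm\asymp\varepsilon Vy_\pm$, and the loads contribute $O(1/V)$. So a bound of the form (18) also holds for the values leaving a node. Along the first $2m$ units of a characteristic that leaves a node, the opposite component satisfies (18). By (16), the transported component moves toward the opposite one, so it keeps its bound.

Thus $\sup|y_\pm|\le Cm^{-1/2}+o(1)$. Since $m$ is arbitrary, $\sup|y_\pm|=o(1)$, which means $q(t,x)-q(t-\tau,x)=o(V)$. Averaging over $\tau\in[\tau_*,2\tau_*]$ gives
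$$q(t,x)=Q_{\tau_*}(t-\tau_*,x)+o(V),$$
and Lemma 7 finishes the proof. ∎

### 3.3 Comparison of Two Flows

We put
$$k=\frac1{\varepsilon V\Lambda},\qquad\delta=\varepsilon V\Lambda^3,\qquad\beta=\varepsilon V\Lambda^4.$$

**Lemma 9.** *Let two regular solutions on $(-\infty,T]$ have loads with $b_n(t)\ge\tilde b_n(t)+\beta|\tilde b_n(t)|$ for all $n$ and $t$. If $p\le\tilde p$ for $t\le0$, then $p\le e^\delta\tilde p$ on $(-\infty,T]$.*

We use the entropy $\Phi(s)=s^k$. The first part of the proof absorbs the errors at the nodes. The second uses the inflow nodes to obtain a bound that is uniform in time.

*Proof of Lemma 9, Part I.* By Lemma 4, $\log\theta$ changes by at most $C\varepsilon V\le\delta/2$ during a time $\tau_*$. So it suffices to show that $\log\theta\le\delta$ on an interval $(-\infty,T']$ implies $\log\theta\le\delta/2$ there. We work on such an interval. Put
$$\varphi=\theta^k,\qquad H=\int_{\mathcal G}\eta,\qquad H^*=\sup_{t\le T'}H(t)<\infty,\qquad\mathsf D=k^2\int_{\mathcal G}\varphi\,ar^2.$$
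Since $k\varepsilon V=1/\Lambda$, (6) gives $\theta_\pm^k\asymp\varphi$. Hence $\eta\asymp\varphi$ and $\int_{\mathcal G}\mathsf d\ge c\mathsf D$. By Lemma 4, $\varphi$ varies by a bounded factor on rectangles of size $2\tau_*\times2\lambda_*$. In particular,
$$\varphi(t',x)\le CH(t)/\lambda_*\qquad\text{for }|t-t'|\le\tau_*.\tag{19}$$

At a node in $\mathcal V_{\rm out}$, the first two terms of (10) equal
$$\theta^{k-1}\big[-k(b_n-\tilde b_n)+(k(\theta-1)-\theta)\tilde b_n\big].$$
If $1\le\theta\le e^\delta$, the bracket is at most $|\tilde b_n|(-\Lambda^3+2\Lambda^2+2)\le0$. If $\theta<1$, the whole expression is at most $Ck$. At an inflow node $\theta=1$, and the first two terms of (9) are $O(kV)$. Applying Young's inequality to $\mathcal R$, we get at every node
$$J_n\le C\varepsilon^{-1}+C\varepsilon^2V^3\varphi+C\varepsilon^2k^3\sum_e\varphi|r_e|^3.\tag{20}$$

For the last term we need a trace estimate. Let the node be at $x=0$, and let $\xi,\xi'\in(0,\lambda_*)$. The points
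$$X_0=(t',0),\quad X_1=(t'+\varepsilon\xi,\xi),\quad X_2=(t'+\varepsilon\xi-\varepsilon\xi',\xi+\xi'),\quad X_3=(t'-\varepsilon\xi',\xi')$$
are the corners of a characteristic parallelogram. By (7), the sum $\sum_j(-1)^j(\psi_+-\psi_-)(X_j)$ is a signed sum of integrals of $g_\pm$ over its sides. With (6), $V/\varepsilon=1/\lambda_*$ and Jensen's inequality, we find
$$|r(X_0)|^3\le C\sum_{j=1}^3|r(X_j)|^3+\frac C{\lambda_*}\oint|r|^3\,|dx|.$$
Multiply by $\varphi(X_0)$, integrate over $t'\in(s+\tau_*,t-\tau_*)$ if this interval is nonempty, and average over $\xi$ and $\xi'$. Since $|r|^3\le ar^2$, this gives
$$\varepsilon^2k^3\int_{s+\tau_*}^{t-\tau_*}(\varphi|r|^3)(t',0)\,dt'\le\frac{C\varepsilon^2k}{\lambda_*}\int_s^t\mathsf D=\frac C\Lambda\int_s^t\mathsf D.$$
By (19), the times within $\tau_*$ of $s$ or $t$ contribute at most
$$C\varepsilon^2k^3V^3\frac{\tau_*}{\lambda_*}\big(H(s)+H(t)\big)=C\Lambda^{-3}\big(H(s)+H(t)\big).$$
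Also $\varepsilon^2V^3\varphi\le C\varepsilon V^4H^*$ by (19). So (8) with $\chi=1$ and (20) yield
$$H(t)+c\int_s^t\mathsf D\le2H(s)+C(t-s)\,\Xi,\qquad\Xi:=\varepsilon^{-1}+\varepsilon V^4H^*.\tag{21}$$

*Proof of Lemma 9, Part II.* Join a point $x$ to an inflow node by a simple path. Starting at $(t,x)$, follow this path backward in time along characteristics. On each edge, the corresponding function $e^{k\psi_\pm/2}$ is comparable to $\varphi^{1/2}$. By (7), its derivative with respect to arc length is $O(k\varphi^{1/2}a|r|)$. Moreover, $\varphi$ has a single value at each node and equals $1$ at the end of the path. Hence
$$\varphi(t,x)\le C+C\Big(\int_{\rm path}k\varphi^{1/2}a|r|\Big)^2\le C+CV\int_{\rm path}k^2\varphi\,ar^2.$$
The path takes a time $O(\varepsilon)$. With $\Theta=V^2$, integration in $t$ and $x$ gives
$$\int_{t-\Theta}^tH\le C\Theta+CV\int_{t-2\Theta}^t\mathsf D\le C\Theta+CV(H^*+\Theta\,\Xi),$$
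where we used (21). Now average (21) over $s\in(t-\Theta,t)$ and take the supremum over $t$:
$$H^*\le C\big(V^{-1}+\varepsilon V^6\big)H^*+CV^2/\varepsilon.$$
Thus $H^*\le CV^2/\varepsilon$, and (19) gives $\varphi\le CV^3/\varepsilon^2\le\varepsilon^{-3}$. This means $\log\theta\le3\Lambda/k=3\varepsilon V\Lambda^2\le\delta/2$. ∎

### 3.4 Continuation of the Solution

*Proof of Theorem 2.* Put
$$b^-=\underline b-(K+1)\beta\mathbb 1,\qquad b^+=\bar b+(K+1)\beta\mathbb 1.$$
By Lemma 1, the stationary states for $b^-$, $b(0)$ and $b^+$ exist and are ordered. They are regular for small $\varepsilon$. In particular we have a regular solution on $(-\infty,0]$.

Suppose that we have a regular solution on $(-\infty,T]$. Lemma 9 applies to the pairs of loads $(b,b^-)$ and $(b^+,b)$. It gives $e^{-\delta}p[b^+]\le p\le e^\delta p[b^-]$. By Lemma 1,
$$p[\bar b]-C\beta\le p\le p[\underline b]+C\beta\qquad\text{on }(-\infty,T].\tag{22}$$
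By Lemma 8, $\bar v:=\max\{1,\sup|v|\}=o(V)$.

On $(T,T+\varepsilon^4]$ consider the set of Borel pairs $(R_+,R_-)$ with
$$|R_\pm(t,x)-p(T,x)|\le\frac{\varepsilon V}{2K_1}.$$
It is complete in the supremum norm. By (22) and Lemma 1, its elements satisfy $1/K_1\le p\le K_1$ and $|v|\le V$.

Insert such a pair into the right-hand side of (3), and integrate along characteristics from time $T$, using (4) at the nodes. Each path has length at most $\varepsilon^3$ and meets at most one node. By Lemma 4 and (4), the result differs from $p(T,x)$ by at most
$$C(\varepsilon\bar v+\varepsilon^3V^2)=o(\varepsilon V).$$
So the set is mapped into itself. The right-hand side of (3) has Lipschitz constant $CV/\varepsilon$ with respect to $R_\pm$. Hence the map is a contraction with constant $C\varepsilon^2V$. Its fixed point extends the regular solution to $T+\varepsilon^4$.

By induction, the solution is global and regular. Uniqueness follows from the same contraction estimate with a smaller step, because on bounded time intervals any two solutions take values in a compact subset of $\{p>0\}$. This proves (i).

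Since $\beta=\mu_\varepsilon/\Lambda$, (22) proves (ii). In (iii), the initial pressures are ordered by Lemma 1. Lemma 9 then gives $p\le e^\delta\tilde p\le\tilde p+\mu_\varepsilon$. ∎

### 3.5 An Example on a Star Graph

Consider three pipes that start at one outflow node and end at inflow nodes with pressure $1$. Let
$$L_e=\tfrac1{200},\qquad A_e=\kappa_{e,n}=1,\qquad(\gamma_1,\gamma_2,\gamma_3)=(7,1,1),\qquad\underline b=0,\qquad\bar b=3.$$
Then $p[\underline b]=1$. For the load $\bar b$ all flows are directed to the center, so $|q_2|\le3$. By (5) we get $p[\bar b]^2\ge0.91$, and (A) holds. We show that a short withdrawal of gas raises the pressure above its value at zero load.

**Theorem 10.** *For this network there is $c>0$ with the following property. For every sufficiently small $\varepsilon$, some scenario with $0\le b\le3$ gives $p\ge p[\underline b]+c\varepsilon$ on a nonempty open set of points $(t,x)$.*

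*Proof.* Let $w>0$ be small and $\varepsilon\le w$. Take $b=3$ on $(0,w\varepsilon^2]$ and $b=0$ otherwise. By Theorem 2 the solution exists and $p\ge1/2$. Put $t=\varepsilon^2s$, $x=\varepsilon\xi$ and $R_\pm=1+\varepsilon Y_\pm$. Then $q=(Y_+-Y_-)/2$ and
$$(\partial_s\pm\partial_\xi)Y_\pm=\mp\gamma_e\frac{q|q|}p,\qquad Y_{+,e}=\frac23\Big(\sum_jY_{-,j}-b\Big)-Y_{-,e}\quad\text{at }\xi=0.$$
We consider $0\le s\le4$. By finite speed of propagation, $Y_\pm=0$ for $\xi\ge s$.

Let $\Sigma=\{0<s-\xi\le w\}$. Let $m(s)$ be the supremum of $|Y_-|$ on all edges up to time $s$. The function $m$ is continuous and $m(0)=0$. Along its characteristics, $Y_+$ moves toward $Y_-$. Hence $|Y_+|\le2+3m$ in $\Sigma$ and $|Y_+|\le3m$ elsewhere. A characteristic of $Y_-$ needs the time $w/2$ to cross $\Sigma$. Therefore
$$m\le Cw(1+m)^2+Cm^2,$$
and $m\le Cw$ by continuity. In particular $p=1+O(w)$.

In $\Sigma$ we now have $dY_+/d\xi=-\gamma_eY_+|Y_+|/4+O(w)$, with initial value $-2+O(w)$. It follows that
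$$q=-U_e(\xi)+O(w)\quad\text{in }\Sigma,\qquad U_e(\xi)=(1+\gamma_e\xi/2)^{-1}.$$
Outside $\Sigma$ we have $q=O(w)$. For $w<s-\xi<2w$, integration across $\Sigma$ gives
$$Y_{-,e}=-\frac w2\gamma_eU_e(\xi)^2+O(w^2).$$
In this region the node condition yields $Y_{+,1}=\frac w2(7-6)+O(w^2)$ at $\xi=0$. This value changes by $O(w^2)$ along the characteristic. For $2<\xi<3$ we have $U_1\le1/8$. So on the first pipe
$$p-1=\frac\varepsilon2(Y_++Y_-)\ge\frac{\varepsilon w}4\Big(1-\frac7{64}-Cw\Big)\ge\frac{\varepsilon w}5,$$
once $w$ is fixed sufficiently small. ∎

## 4 Optimal Compressor Location for Transient Scenarios

Fix a network without compressors, its inlet pressures, and bounds $0<p_{\min}<p_{\max}$. As in [7], a design $(u,x_C)$ assigns a control $u_e$ and a location $x_{C,e}$ to each pipe. The value $u_e=1$ means that no station is built there.

Fix $n_C$, $u_{\max}\ge1$ and $0<l_0<\min_eL_e/2$. Let $\mathcal D$ be the compact set of designs with
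$$1\le u_e\le u_{\max},\qquad\#\{e:u_e>1\}\le n_C,\qquad x_{C,e}\in\{0,L_e\}\cup[l_0,L_e-l_0].$$
Let $M(u,x_C)$ be the set of load vectors that have a stationary state with $p_{\min}\le p\le p_{\max}$. For given $\underline b\le\bar b$, consider the stationary problem
$$\text{(OPT 1)}\qquad\min_{(u,x_C)\in\mathcal D}\|u\|_2^2\quad\text{s.t.}\quad\underline b,\ \bar b\in M(u,x_C),$$
and the transient problem
$$\text{(OPT 2)}\qquad\inf_{(u,x_C)\in\mathcal D}\|u\|_2^2\quad\text{s.t.}\quad\left\{\begin{array}{l}\text{every scenario with }\underline b\le b(t)\le\bar b\text{ has a global solution}\\\text{with }p_{\min}-\mu_\varepsilon\le p\le p_{\max}+\mu_\varepsilon\text{ for all }t\ge0.\end{array}\right.$$
The first problem is finite dimensional. The second involves infinitely many hyperbolic systems on an infinite time horizon.

**Theorem 11.** *There is $\varepsilon_1>0$, independent of the design in $\mathcal D$ and of $\underline b,\bar b$, such that the following holds.*

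*(i) For $\varepsilon\le\varepsilon_1$, every feasible design of (OPT 1) is feasible for (OPT 2).*

*(ii) If (OPT 1) is feasible, then it has a solution, and the value of (OPT 2) converges to the value of (OPT 1) as $\varepsilon\to0$. If feasible designs of (OPT 2) are optimal up to errors that tend to zero with $\varepsilon$, then all their accumulation points solve (OPT 1).*

*Proof.* (i) Inserting the stations produces one of finitely many graphs, with all edge lengths at least $l_0$. By (5), the sets $M(u,x_C)$ are uniformly bounded. So (A) holds with a single $K$ whenever $\underline b,\bar b\in M(u,x_C)$, and Theorem 2 applies.

(ii) Consider a convergent sequence of designs in $\mathcal D$ whose stationary states for $\underline b$ and $\bar b$ satisfy the pressure bounds up to errors that tend to zero. Along a subsequence, the subdivided graph is fixed and the nodal pressures converge. Passing to the limit in (5) and (2) shows that the limit design is feasible for (OPT 1).

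In particular, the feasible set of (OPT 1) is compact, so a solution exists. Constant loads are scenarios. Hence every accumulation point of feasible designs of (OPT 2), as $\varepsilon\to0$, is feasible for (OPT 1). By (i), the value of (OPT 2) is at most that of (OPT 1). Compactness of $\mathcal D$ and continuity of the cost give the remaining assertions. ∎

Since $\varepsilon_1$ does not depend on the scenario, the result applies path by path to random loads.

**Corollary 12.** *Let $(u,x_C)\in\mathcal D$ and $\varepsilon\le\varepsilon_1$. Let $b$ be a random load with continuous paths on $[0,T]$, with the flow started in the stationary state for $b(0)$. Denote the componentwise minimum and maximum of the path by $b_{\min}$ and $b_{\max}$. With probability at least*
$$\mathbb P\big(b_{\min}\in M(u,x_C),\ b_{\max}\in M(u,x_C)\big),$$
*the solution exists on $[0,T]$ and satisfies $p_{\min}-\mu_\varepsilon\le p\le p_{\max}+\mu_\varepsilon$ there.*

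*Proof.* Extend each path by constants. On the stated event, apply Theorem 11 (i) with $\underline b=b_{\min}$ and $\bar b=b_{\max}$. ∎

**Remark 13.** For a single pipe with one consumer, $M(u,x_C)$ is an interval by Lemma 1. The bound in Corollary 12 is then the probability that the load stays in this interval. This covers the Wiener perturbations of [7, Section 4] without truncating their series.

Suppose further that the stationary probabilistic problem of [7] has a unique solution $(u^*,x_C^*)$ and that it lies in $\mathcal D$. Take $[\underline b,\bar b]=M(u^*,x_C^*)$. Every feasible design of (OPT 1) then satisfies the probabilistic constraint, so $(u^*,x_C^*)$ is the unique solution of (OPT 1). By Theorem 11, the asymptotically optimal transient designs converge to it.

## 5 Conclusion and Open Problems

For the semilinear Euler equations with sufficiently high friction and constant controls, two stationary computations bound every flow that starts from a stationary state and has its loads in a given box. The error is of the order of the reference Mach number, up to a logarithmic factor, and this order cannot be improved in general. In this regime, stationary location problems are justified for transient loads of any speed.

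The logarithmic exponents were not optimized, and the threshold $\varepsilon_0$ produced by the proof is very small. The theorem therefore does not certify a particular pipeline, such as the one in [7] with $\varepsilon\approx0.018$. Usable constants remain open, as does the question whether the logarithm can be removed. Our constants also depend on the shortest pipe segment, which is the reason for $l_0$ in Section 4.

Finally, the simulation in [7] includes the convective term $(q^2/\rho)_x$, which we omit. With this term, rough loads can generate shocks, and the comparison of a solution with its own delay in Lemma 6 needs a replacement.

## References

[1] T. A. Adebiyi, R. Ferrando, M. Garcia, R. Zhang, S. R. Kazi, and K. Sundar. Optimal control of dynamic gas networks using Gaussian processes with chance-constraint reformulation. arXiv:2610.10963, 2026.

[2] M. Bongarti and M. Hintermüller. Optimal boundary control of the isothermal semilinear Euler equation for gas dynamics on a network. arXiv:2304.06137, 2023.

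[3] R. Colombo, G. Guerra, M. Herty, and V. Schleper. Optimal control in networks of pipes and canals. *SIAM J. Control Optim.*, 48:2032–2050, 2009.

[4] H. Egger and J. Giesselmann. Stability and asymptotic analysis for instationary gas transport via relative energy estimates. *Numer. Math.*, 153, 2023.

[5] H. Egger, T. Kugler, and B. Liljegren-Sailer. Stability preserving approximations of a semilinear hyperbolic gas transport model. arXiv:1812.03726, 2018.

[6] M. Gugat, M. Herty, M. Schuster, and Y. Zhou. Optimal nodal control and the exponential turnpike property for the flow in gas networks. arXiv:2609.26572, 2026.

[7] M. Gugat, M. Schuster, and J. Sokolowski. Location problem for compressor stations in pipeline networks. Preprint hal-04396625, 2024.

[8] M. Gugat and S. Ulbrich. Lipschitz solutions of initial boundary value problems for balance laws. *Math. Models Methods Appl. Sci.*, 28(5):921–951, 2018.

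[9] P.-L. Lions and G. Toscani. Diffusive limit for finite velocity Boltzmann kinetic models. *Rev. Mat. Iberoamericana*, 13:473–513, 1997.

[10] P. Michel, S. Mischler, and B. Perthame. General relative entropy inequality: an illustration on growth models. *J. Math. Pures Appl.*, 84:1235–1260, 2005.

[11] S. Misra, M. Vuffray, and A. Zlotnik. Monotonicity properties of physical network flows and application to robust optimal allocation. arXiv:2007.10271, 2020.

[12] M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: general analysis and application to natural gas flows. arXiv:1504.00910, 2015.
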